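\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\var}{var}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Differentially Private Average Consensus: Exact Limits,\\ Adaptive Design, and the Price of One-Shot Perturbation}
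\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a network can agree on the average of its initial states when these must remain differentially private from an eavesdropper who hears every message. Nozari, Tallapragada and Cort\'es showed that one-shot Laplace perturbation is the best member of a family of linear algorithms. We optimize over all algorithms whose agents have independent noise sources, allowing nonlinear updates, memory and unlimited interaction. We first find the exact worst-case trade-off for every nondecreasing loss. We then find the least variance of an unbiased algorithm at each initial state, and on average under each product distribution of initial states with finite variance. For a common privacy level $\epsilon$, we design a two-stage algorithm that, as the network grows, attains the optimum for every population of initial states without knowing the population, and also attains the worst-case optimum. Its variance can be smaller than that of the best additive perturbation by a factor of order $e^{\epsilon/3}$. In contrast, every one-shot algorithm misses the optimum on some population by a factor of order at least $e^{2\epsilon/9}$.
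\end{abstract}

\noindent\emph{Key words:} Average consensus, Differential privacy, Multi-agent systems, Fundamental limits, Adaptive noise selection

\section{Introduction}

Sensors, vehicles and smart meters often need the average of quantities that none of their owners wishes to disclose. If all communication can be overheard, noise is needed to protect these quantities, and some of it remains in the value on which the network agrees. A designer then needs to know how much of this error is forced by privacy and how much is due to the choice of algorithm. The answer may depend on the initial states, since the best algorithm for the hardest configuration need not be the best for the configuration at hand. This paper answers the question both in the worst case and for a given population of initial states.

\emph{Literature Review:} Differential privacy \citep{DMNS,DR} was brought to consensus by \citet{HMD}. Our starting point is the work of \citet{NTC}, who prove that a private algorithm cannot converge to the exact average and ask for the best trade-off between privacy and accuracy. Within a family of linear algorithms driven by decaying Laplace noise, they find the least variance
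\begin{equation}\label{eq:ntc}
J_{\mathrm{Lap}}=\frac{2\delta^2}{n^2}\sum_{i=1}^n\frac1{\epsilon_i^2},
\end{equation}
where $\delta$ is the adjacency bound and $\epsilon_i$ is the privacy level of agent~$i$. This value is reached by perturbing the states once. Later analyses treat other additive noises, structured perturbations and delays \citep{HCG,RWYS,WZWZ}. Accuracy close to that of a trusted curator is possible with encryption, unobserved links or secretly correlated noise \citep{WLGQW,SBR,PACZ}. None of these resources is available in the model studied here.

For a single real number, the best additive noise has a staircase density \citep{GV,SD}; see \citet{KSW,MDA} for vectors, the latter through rearrangements. Independent staircase noises therefore minimize the variance among independent additive perturbations, as \citet{PACZ} note. To our knowledge, this is the best available improvement of~\eqref{eq:ntc} in its own model. For interactive protocols, the order of the error of a sum is known from \citet{BNO,CSS}, and \citet{KOV} find the exact optimum when each party holds one bit. \citet{AFT} find the optimal unbiased non-interactive protocol for vectors in a ball. Beyond the worst case, \citet{DuRu} give local minimax bounds up to constants. \citet{St} obtains efficient two-step estimators in parametric models under sequential interaction, and \citet{WBXYD} use a pilot sample to tune an unbiased mechanism for bounded data.

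\emph{Statement of Contributions:} Our first contribution is the exact worst-case trade-off over all algorithms, for every nondecreasing loss (Theorem~\ref{th:worst}). It solves Problem~1 of \citet{NTC} for agents with independent noise sources. Our second contribution is to determine the least variance of an unbiased algorithm at each initial state (Corollary~\ref{cor:point}) and under each product distribution of initial states with finite variance (Theorem~\ref{th:pop}). These results are exact for every network size and for heterogeneous privacy levels. Our third and main contribution is a single design that, for a common privacy level, is asymptotically optimal for all populations at once and also in the worst case (Theorem~\ref{th:adapt}). It improves strictly on staircase noise for every Gaussian population at every privacy level, and we compute its limiting gain as $\epsilon\to\infty$ for every continuous density (Proposition~\ref{prop:values}). Finally, we prove that for large $\epsilon$ no one-shot algorithm comes close to this performance, however it encodes and decodes the states (Proposition~\ref{prop:oneshot}).

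\section{Preliminaries}\label{sec:prelim}

We write $\ones_n$ for the vector of ones, $\Ave(y)=\ones_n^Ty/n$, and $u_+=\max\{u,0\}$. The Lebesgue measure of $B\subset\R$ is $|B|$, and $*$ denotes convolution. The law $\Lap(c)$ has density $e^{-|u|/c}/(2c)$ and variance $2c^2$. When a single privacy level $\epsilon>0$ is under discussion, we set $b=e^{-\epsilon}$.

\subsection{Graph Theory}

Let $\mathcal G$ be a connected undirected weighted graph on $n\ge2$ vertices, with Laplacian $L$ and largest weighted degree $d_{\max}$. For $0<h<1/d_{\max}$, the spectral radius $\overline\lambda$ of $I_n-hL-\ones_n\ones_n^T/n$ is less than one. Hence the iteration
\begin{equation}\label{eq:lap}
\theta(k+1)=(I_n-hL)\theta(k),\qquad \theta(k_0)=y,
\end{equation}
satisfies
\begin{equation}\label{eq:rate}
\|\theta(k)-\Ave(y)\ones_n\|\le\overline\lambda^{\,k-k_0}\|y\|,\qquad k\ge k_0 .
\end{equation}

\subsection{Private Kernels and Staircase Noise}\label{sec:kernels}

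A Markov kernel $Q(\cdot\mid t)$ indexed by $t\in\R$ is \emph{$\epsilon$-private} if $Q(B\mid t)\le e^\epsilon Q(B\mid t')$ for all measurable $B$ and all $|t-t'|\le1$. We use three standard facts \citep{DR}. Post-processing preserves privacy. Privacy levels add under adaptive composition. If a vector function of $t$ changes by at most $D$ in $\ell_1$ norm when $t$ moves by at most one, adding independent $\Lap(D/\epsilon)$ noises to its entries is $\epsilon$-private.

A probability law $\mu$ on $\R$ is \emph{$\epsilon$-admissible} if $\mu(B+s)\le e^\epsilon\mu(B)$ for all Borel $B$ and $|s|\le1$. Examples are the staircase densities
\[
f_{\epsilon,\gamma}(u)=\frac{1-b}{2(\gamma+b(1-\gamma))}\;b^{\lceil(|u|-\gamma)_+\rceil},\qquad\gamma\in[0,1],
\]
which depend continuously on $(\epsilon,\gamma)$ in total variation. We need the following result.

\begin{theorem}[Optimal Additive Noise, \citealp{GV}]\label{th:gv}
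Let $c:\R\to[0,\infty)$ be even and nondecreasing on $[0,\infty)$. Suppose that $c(T)>0$ and $\sup_{u\ge T}c(u+1)/c(u)<\infty$ for some positive integer $T$. Then the infimum of $\int c\,d\mu$ over $\epsilon$-admissible laws equals $\inf_{\gamma\in[0,1]}\int c\,f_{\epsilon,\gamma}$. For $c(u)=u^2$, it is attained at $\gamma^*=(d-b)/(1-b)$, where $d=(b(1+b)/2)^{1/3}$, and equals
\[
\Vup(\epsilon)=\frac{d^2+b}{(1-b)^2}=\frac{1+\cosh^{2/3}(\epsilon/2)}{4\sinh^2(\epsilon/2)} .
\]
\end{theorem}

The two-sided geometric law \citep{GRS} gives $j\in\Z$ a mass proportional to $b^{|j|}$. Its variance is
\[
\Vlo(\epsilon)=\frac{2b}{(1-b)^2}=\frac1{2\sinh^2(\epsilon/2)} .
\]
The classical inequalities $\sinh^{-2}u\ge u^{-2}-1/3$ and $\cosh u<(\sinh u/u)^3$, for $u>0$, give
\begin{equation}\label{eq:chain}
\frac2{\epsilon^2}-\frac16\le\Vlo(\epsilon)<\Vup(\epsilon)<\frac2{\epsilon^2}.
\end{equation}

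An \emph{$\epsilon$-randomizer} is an $\epsilon$-private kernel $Q$ with real output such that $Q(\cdot\mid t)$ has mean $t$ and finite variance $v_Q(t)$ for every $t$. We call $v_Q$ its \emph{profile}, and say that $Q$ is \emph{regular} if $v_Q$ is bounded and continuous. For a probability law $\pi$ on $\R$, define
\begin{equation}\label{eq:V}
V(\pi,\epsilon)=\inf\Big\{\int v_Q\,d\pi\;:\;Q\text{ is a regular $\epsilon$-randomizer}\Big\}.
\end{equation}

We also use randomized rounding. Let $F\subset[0,1)$ be finite and nonempty, and let $t^-\le t<t^+$ be consecutive points of $F+\Z$. With $U$ uniform on $[0,1]$, set $\rho_F(t)=t^+$ if $U<(t-t^-)/(t^+-t^-)$, and $\rho_F(t)=t^-$ otherwise. Then $\E\rho_F(t)=t$. For fixed $U$, the map $\rho_F$ is nondecreasing and commutes with integer shifts, so it preserves the relation $|t-t'|\le1$. Thus, if $Q$ has the properties of an $\epsilon$-randomizer for inputs in $F+\Z$, applying it to $\rho_F(t)$ gives an $\epsilon$-randomizer on $\R$ with the continuous profile
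\begin{equation}\label{eq:round}
t\mapsto\E\,v_Q(\rho_F(t))+(t-t^-)(t^+-t).
\end{equation}

\subsection{Rearrangements}

We call a nonnegative function \emph{symmetric decreasing} if it is even and nonincreasing on $[0,\infty)$. Convolution preserves this property \citep{Wi}. The rearrangement of a density $f$ is the symmetric decreasing density $f^*(u)=\sup\{a>0:|\{f>a\}|>2|u|\}$, with $\sup\emptyset=0$. Let $X_1,\dots,X_n$ be independent with densities $f_i$, and let $X_1^*,\dots,X_n^*$ be independent with densities $f_i^*$. The inequality of \citet{BLL} gives
\begin{equation}\label{eq:bll}
\pr\Big\{\Big|\sum_iX_i-c\Big|\le r\Big\}\le\pr\Big\{\Big|\sum_iX_i^*\Big|\le r\Big\},\qquad c\in\R,\ r\ge0 .
\end{equation}

\section{Problem Statement}

Agent $i$ of the network $\mathcal G$ holds an initial state $\theta_{0,i}\in\R$ and a noise source $\eta_i$. The source is an arbitrary random element, for instance a noise sequence correlated over time. The sources are independent of each other and of $\theta_0$. At time $k\ge0$, agent $i$ broadcasts a finite-dimensional message $x_i(k)$ and holds a state $\theta_i(k)\in\R$. Both are measurable functions of $\theta_{0,i}$, $\eta_i$ and the messages sent before time $k$.

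We call such a rule an \emph{algorithm} if, for each $\theta_0\in\R^n$, all the states converge in probability to a common real random variable $\theta_\infty$. Our designs use only messages from neighbors, while our lower bounds allow every agent to hear every message. The eavesdropper observes the transcript $\x=\{x(k)\}_{k\ge0}$, whose law we denote by $P_{\theta_0}$.

\begin{definition}[Differential Privacy]
Fix $\delta>0$ and $\epsilon_1,\dots,\epsilon_n>0$. An algorithm is \emph{private} if $P_{\theta_0}(\mathcal O)\le e^{\epsilon_i}P_{\theta_0'}(\mathcal O)$ for every measurable $\mathcal O$, every $i$, and all $\theta_0,\theta_0'$ that differ only in entry $i$, by at most $\delta$.
\end{definition}

\begin{definition}[Accuracy]
An algorithm is \emph{unbiased} if $\E\theta_\infty=\Ave(\theta_0)$ for all $\theta_0$. It is \emph{$(p,r)$-accurate} if, in addition, $\pr\{|\theta_\infty-\Ave(\theta_0)|>r\}\le p$ for all $\theta_0$. Its \emph{cost} at $\theta_0$ is $J(\theta_0)=\E[(\theta_\infty-\Ave(\theta_0))^2]$.
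\end{definition}

These are the notions of \citet{NTC}, with the radius measured on the common scalar limit. From now on we choose units in which $\delta=1$. For general $\delta$, radii are multiplied by $\delta$ and variances by $\delta^2$.

\begin{problem}[Optimal Private Consensus]\label{prob}
Find the best accuracy of a private unbiased algorithm in the worst case, at a given initial state, and on average when the initial states are drawn independently from a population $\pi$. Design an algorithm that reaches the last of these limits without knowing $\pi$.
\end{problem}

\section{Exact Obstructions to Private Average Consensus}

The lower bounds of this section rest on two properties of the transcript. The first is the product property of communication protocols, used for privacy by \citet{BNO,MMPRTV,CSS,KOV}.

\begin{lemma}[Structure of the Transcript]\label{lem:prod}
\leavevmode
\begin{enumerate}
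\item Let $\xi_1,\dots,\xi_n$ be independent random elements such that $\xi_i$ determines $(\theta_{0,i},\eta_i)$. Then they are conditionally independent given $\x$.
\item For a private algorithm, the laws $P_{\theta_0}$ are mutually absolutely continuous, and there is one measurable function $g$ such that $\theta_\infty=g(\x)$ almost surely for every $\theta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) List the messages as $x_1(0),\dots,x_n(0),x_1(1),\dots$, and let $\mathcal F_m$ be generated by the first $m$ of them. Suppose that the conditional law of $(\xi_1,\dots,\xi_n)$ given $\mathcal F_m$ is a product. Given $\mathcal F_m$, the next message is a function of a single $\xi_i$, so conditioning on it changes only the $i$th factor. By induction,
\[
\E\Big[\prod_i\varphi_i(\xi_i)\,\Big|\,\mathcal F_m\Big]=\prod_i\E[\varphi_i(\xi_i)\mid\mathcal F_m]
\]
for all $m$ and all bounded measurable $\varphi_i$. The martingale convergence theorem gives the claim.

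(ii) Any two initial states are joined by a finite chain of adjacent ones, which proves mutual absolute continuity. Fix $\theta_0$ and let agent $i$ start from $0$ or $\theta_{0,i}$ according to an independent fair coin, included in $\xi_i$. As the limit of both $\theta_1(k)$ and $\theta_2(k)$, the variable $\theta_\infty$ is almost surely a function of $(\xi_1,\x)$ and also of $(\xi_2,\x)$. By (i), it is conditionally independent of itself given $\x$, so it equals some $g_{\theta_0}(\x)$. This identity holds from both initial states $0$ and $\theta_0$, since each has positive probability. Hence $g_{\theta_0}=g_0$ almost surely under $P_0$, and therefore under $P_{\theta_0}$. Take $g=g_0$.
\end{proof}

\subsection{Worst-Case Accuracy}

For a nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$, define
\[
R_\ell(\epsilon_1,\dots,\epsilon_n)=\min_{\gamma\in[0,1]^n}\Phi_\ell(\gamma),\qquad
\Phi_\ell(\gamma)=\E\,\ell\Big(\frac1n\Big|\sum_iN_i\Big|\Big),
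\]
where the $N_i$ are independent with densities $f_{\epsilon_i,\gamma_i}$. For bounded $\ell$, the function $\Phi_\ell$ is jointly continuous in $\gamma$ and the privacy levels, so $R_\ell$ is continuous. In general, $\Phi_\ell=\sup_m\Phi_{\min\{\ell,m\}}$ is lower semicontinuous, so the minimum exists in $[0,\infty]$.

\begin{lemma}[Sums of Admissible Noises]\label{lem:sum}
Let $X_1,\dots,X_n$ be independent, with the law of $X_i$ being $\epsilon_i$-admissible. For bounded nondecreasing $\ell$ and all $c\in\R$, we have $\E\,\ell(|\sum_iX_i-c|/n)\ge R_\ell(\epsilon_1,\dots,\epsilon_n)$.
\end{lemma}
\begin{proof}
We first check that rearrangement preserves admissibility. If $\mu$ is $\epsilon$-admissible, then $\mu(B)\le\frac12e^\epsilon\int_{-1}^1\mu(B+s)\,ds\le\frac12e^\epsilon|B|$. So $\mu$ has the density $f(u)=\limsup_m\frac m2\mu([u-\frac1m,u+\frac1m])$, and this version satisfies $f(u+s)\ge bf(u)$ for all $u$ and $|s|\le1$. For $a>0$, it follows that
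\[
\{f>ba\}\supset\{f>a\}+[-1,1].
\]
The left side has finite measure, so $\{f>a\}$ is bounded. If it is nonempty, the right side contains it together with a unit interval beyond each of its ends. Thus $|\{f>ba\}|\ge|\{f>a\}|+2$, which gives $f^*(u+s)\ge bf^*(u)$ for $|s|\le1$.

By~\eqref{eq:bll}, we may now assume that $c=0$ and that all the densities are symmetric decreasing. Fix $i$ and let $S=\sum_{j\ne i}X_j$. Both the density of $S$ and the function $\sup\ell-\ell(|\cdot|/n)$ are symmetric decreasing. Hence $u\mapsto1+\E\,\ell(|u+S|/n)$ is even, bounded, positive and nondecreasing on $[0,\infty)$. By Theorem~\ref{th:gv} and continuity in $\gamma$, we can replace $X_i$ by a staircase variable without increasing the expected loss. Staircase densities are symmetric decreasing, so this can be done for $i=1,\dots,n$ in turn.
\end{proof}

We combine the two lemmas with the classical device of a nearly flat prior.

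\begin{theorem}[Exact Worst-Case Trade-Off]\label{th:worst}
For every nondecreasing loss $\ell$, every private algorithm, unbiased or not, satisfies
\begin{equation}\label{eq:worst}
\sup_{\theta_0}\E\,\ell\big(|\theta_\infty-\Ave(\theta_0)|\big)\ge R_\ell(\epsilon_1,\dots,\epsilon_n),
\end{equation}
and some private unbiased algorithm attains equality. In particular:
\begin{enumerate}
\item a private $(p,r)$-accurate algorithm exists if and only if $p\ge\min_{\gamma\in[0,1]^n}\pr\{|\sum_iN_i|>nr\}$;
\item the least value of $\sup_{\theta_0}J(\theta_0)$ is $n^{-2}\sum_i\Vup(\epsilon_i)$, which is smaller than $J_{\mathrm{Lap}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume first that $\ell$ is bounded. Draw the initial states independently from $\Lap(\tau)$. A shift by $|s|\le1$ changes this density by a factor of at most $e^{1/\tau}$. Together with privacy, this gives
\[
\pr\{\theta_{0,i}\in B+s,\ \x\in\mathcal O\}\le e^{\epsilon_i+1/\tau}\,\pr\{\theta_{0,i}\in B,\ \x\in\mathcal O\}.
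\]
So, for almost every $\x$, the conditional law $\mu_i$ of $\theta_{0,i}$ satisfies $\mu_i(B+s)\le e^{\epsilon_i+1/\tau}\mu_i(B)$ for all rational $s\in[-1,1]$ and all half-open intervals $B$ with rational ends. The inequality extends to all Borel sets, and then to all $s\in[-1,1]$ by testing against continuous functions of compact support. Thus $\mu_i$ is $(\epsilon_i+1/\tau)$-admissible.

By Lemma~\ref{lem:prod}, given $\x$ the initial states are independent and $\theta_\infty$ is constant. Applying Lemma~\ref{lem:sum} conditionally, with $c=ng(\x)$, bounds the left side of~\eqref{eq:worst} from below by $R_\ell(\epsilon_1+1/\tau,\dots,\epsilon_n+1/\tau)$. Now let $\tau\to\infty$.

For unbounded $\ell$, call the left side of~\eqref{eq:worst} $A$. The sets $\{\gamma:\Phi_{\min\{\ell,m\}}(\gamma)\le A\}$ are nonempty, compact and decreasing in $m$. At a common point, $\Phi_\ell(\gamma)\le A$ by monotone convergence.

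For equality, take a minimizing $\gamma$ and run~\eqref{eq:lap} from $y_i=\theta_{0,i}+N_i$. The transcript is a function of $y$, so the algorithm is private, and its error is $\sum_iN_i/n$. Claims (i) and (ii) correspond to the indicator of $(r,\infty)$ and to $\ell(u)=u^2$, using Theorem~\ref{th:gv} and~\eqref{eq:chain}.
\end{proof}

\subsection{Accuracy at a Given State and for a Given Population}

Theorem~\ref{th:worst} leaves open how much better an algorithm can do away from its worst case. To settle this, we extract from any interactive algorithm one randomizer per agent, at no greater total cost. The tool is the projection onto likelihood ratios of \citet{Ba}. A reduction of this kind for non-interactive protocols appears in \citet{AFT}.

\begin{proposition}[Decoupling]\label{prop:dec}
Let $\Pi=\pi_1\otimes\dots\otimes\pi_n$, where each $\pi_i$ has finite variance. For any private unbiased algorithm with $\int J\,d\Pi<\infty$, there are $\epsilon_i$-randomizers $Q_i$ such that
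\[
n^2\int J\,d\Pi\ge\sum_i\int v_{Q_i}\,d\pi_i .
\]
\end{proposition}
\begin{proof}
Let $m_i$ and $\sigma_i^2$ be the mean and variance of $\pi_i$. Let $P$ be the law of $\x$ when $\theta_0\sim\Pi$, and let $P_{i,t}$ be its law when the $i$th entry is instead fixed at $t$. The kernel $t\mapsto P_{i,t}$ is $\epsilon_i$-private. Therefore
\[
P=\int P_{i,s}\,\pi_i(ds)\ge\Big(\int e^{-\epsilon_i\lceil|s-t|\rceil}\pi_i(ds)\Big)P_{i,t},
\]
and each density $\Lambda_{i,t}=dP_{i,t}/dP$ is bounded. Let $\mathcal S_i$ be the closed linear span of $\{\Lambda_{i,t}-1:t\in\R\}$ in $L^2(P)$. Its elements have mean zero.

We claim that $\mathcal S_i\perp\mathcal S_j$ for $i\ne j$. Fix $t,s\in\R$ and give agents $i$ and $j$ independent fair coins. Agent $i$ starts from $t$ on heads and from a sample of $\pi_i$ on tails. Agent $j$ does the same with $s$ and $\pi_j$, and the others sample from their own laws. Given the four outcomes of the coins, the transcript has $P$-densities $1$, $\Lambda_{i,t}$, $\Lambda_{j,s}$ and, for two heads, some $\Lambda$. By Bayes' rule, the conditional probabilities of the outcomes given $\x$ are proportional to these four numbers. The coins are conditionally independent by Lemma~\ref{lem:prod}, so $\Lambda=\Lambda_{i,t}\Lambda_{j,s}$. Integrating gives $\E_P[\Lambda_{i,t}\Lambda_{j,s}]=1$, which proves the claim.

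By unbiasedness, $\var_P(ng)=n^2\int J\,d\Pi+\sum_i\sigma_i^2<\infty$. Let $Y_i$ be the orthogonal projection of $ng$ onto $\mathcal S_i$. For every $t$,
\[
\E_{P_{i,t}}Y_i=\langle Y_i,\Lambda_{i,t}-1\rangle=\langle ng,\Lambda_{i,t}-1\rangle=t-m_i .
\]
Let $Q_i(\cdot\mid t)$ be the law of $Y_i+m_i$ under $P_{i,t}$. It has mean $t$, it has finite variance because $\Lambda_{i,t}$ is bounded, and it is $\epsilon_i$-private by post-processing. The law of total variance gives $\|Y_i\|^2=\int v_{Q_i}\,d\pi_i+\sigma_i^2$. The result follows from Bessel's inequality $\var_P(ng)\ge\sum_i\|Y_i\|^2$.
\end{proof}

\begin{corollary}[Least Variance at Each Initial State]\label{cor:point}
Every private unbiased algorithm satisfies, at every $\theta_0\in\R^n$,
\[
J(\theta_0)\ge\frac1{n^2}\sum_i\Vlo(\epsilon_i).
\]
For each $\theta_0$, some private unbiased algorithm attains equality at $\theta_0$.
\end{corollary}
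\begin{proof}
By Proposition~\ref{prop:dec} with point masses, it suffices to show that $v_Q(t)\ge\Vlo(\epsilon)$ for every $\epsilon$-randomizer $Q$. After a translation, $t=0$. Write $Y$ for the output and $\E_j$ for expectation under input $j$. Fix $u=k+s$ with $k\ge0$ an integer and $s\in[0,1)$, and set
\[
A_j=\E_j(Y-u)_+,\qquad B_j=\E_j(u-Y)_+=A_j+u-j .
\]
Using privacy twice,
\[
A_k\ge bA_{k+1}=b(B_{k+1}+1-s)\ge b^2B_k+b(1-s)=b^2(A_k+s)+b(1-s).
\]
Hence $A_0\ge b^kA_k\ge b^k(b^2s+b(1-s))/(1-b^2)$. Integrating over $u\ge0$ gives
\[
\E_0Y_+^2=2\int_0^\infty\E_0(Y-u)_+\,du\ge\frac{b^2+b}{(1-b)(1-b^2)}=\frac b{(1-b)^2}.
\]
By reflection, the negative part obeys the same bound, so $v_Q(0)\ge\Vlo(\epsilon)$.

For equality at a prescribed state $a\in\R^n$, agent $i$ rounds its state at random to $a_i+\Z$ and adds two-sided geometric noise, a standard combination \citep[e.g.,][]{BBGN}. By~\eqref{eq:round}, this is a regular $\epsilon_i$-randomizer whose profile equals $\Vlo(\epsilon_i)$ on $a_i+\Z$. The network then runs~\eqref{eq:lap} on the outputs.
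\end{proof}

The randomizers in Proposition~\ref{prop:dec} may have unbounded or discontinuous profiles, whereas our design needs regular ones. The next result shows that regularity costs nothing. Let $\lambda$ be the law with density $\frac32(1+|u|)^{-4}$, which has finite variance.

\begin{lemma}[Regularization]\label{lem:reg}
Let $\pi$ have finite variance, and let $Q$ be an $\epsilon$-randomizer whose profile is integrable under both $\pi$ and $\pi*\lambda$. Then $\int v_Q\,d\pi\ge V(\pi,\epsilon)$.
\end{lemma}
\begin{proof}
The second moment $s(t)=v_Q(t)+t^2$ satisfies $s(t)\le e^\epsilon\int_t^{t+1}s(u)\,du$ by privacy. It is integrable under $\pi*\lambda$, whose density is at least a positive constant times $(1+|u|)^{-4}$. Hence $v_Q(t)=O((1+|t|)^4)$. We now modify $Q$ three times, each time raising the $\pi$-average of the profile by an arbitrarily small amount.

First, we free part of the privacy budget. Let $\bar Q(\cdot\mid t)=\E\,Q(\cdot\mid t+W)$ with $W\sim\Lap(2/\epsilon)$, and let $Q'=(1-\beta)Q+\beta\bar Q$ with $\beta\in(0,1)$. The kernel $\bar Q$ is $(\epsilon/2)$-private. It also satisfies $\bar Q\ge cQ$ with $c=b\,\pr\{|W|\le1\}<1$, and so $\bar Q\ge cQ'$. For $|t-t'|\le1$,
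\[
Q'(B\mid t')\le e^\epsilon Q'(B\mid t)-\beta(e^\epsilon-e^{\epsilon/2})\bar Q(B\mid t)\le\big(e^\epsilon-c\beta(e^\epsilon-e^{\epsilon/2})\big)Q'(B\mid t).
\]
So $Q'$ is an $\epsilon'$-randomizer for some $\epsilon'\in(0,\epsilon)$. Its profile,
\[
v_{Q'}(t)=(1-\beta)v_Q(t)+\beta\big(\E\,v_Q(t+W)+\E W^2\big),
\]
grows at most polynomially. The last bracket is $\pi$-integrable, because the density of $W$ is at most a constant times that of $\lambda$. Hence $\int v_{Q'}\,d\pi\to\int v_Q\,d\pi$ as $\beta\to0$.

Second, we make the profile bounded. Draw $W'\sim\Lap(1/(\epsilon-\epsilon'))$. If $|t+W'|\le T$, apply $Q'$ to $t$. Otherwise, add fresh $\Lap(1/\epsilon')$ noise to $t$. By composition, this is an $\epsilon$-randomizer $Q''$. With $p_T(t)=\pr\{|t+W'|\le T\}$, its profile is
\[
v_{Q''}=p_Tv_{Q'}+2(1-p_T)/(\epsilon')^2 .
\]
It is bounded since $p_T$ decays exponentially. Its $\pi$-average tends to that of $v_{Q'}$ as $T\to\infty$, by dominated convergence.

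Third, we make the profile continuous. Fix $\zeta\in(0,1)$. Apply Lusin's theorem to the countably many functions $u\mapsto v_{Q''}(u+j)$, $j\in\Z$, and to the law of the fractional part under $\pi$. It gives a compact $K\subset[0,1)$ such that $\pi(K+\Z)>1-\zeta$ and the restriction of $v_{Q''}$ to $K+\Z$ is continuous. Let $F_m$ consist of the least and greatest points of each nonempty set $K\cap[j/m,(j+1)/m]$. Then $|\rho_{F_m}(t)-t|\le1/m$ on $K+\Z$. By~\eqref{eq:round}, applying $Q''$ to $\rho_{F_m}(t)$ gives regular $\epsilon$-randomizers. Their profiles are bounded by $1+\sup v_{Q''}$ and converge to $v_{Q''}$ on $K+\Z$ as $m\to\infty$. Thus
\[
V(\pi,\epsilon)\le\int v_{Q''}\,d\pi+\zeta(1+\sup v_{Q''}).
\]
Let $\zeta\to0$, then $T\to\infty$, and then $\beta\to0$.
\end{proof}

\begin{theorem}[Least Variance for Each Population]\label{th:pop}
Let $\Pi=\pi_1\otimes\dots\otimes\pi_n$, where each $\pi_i$ has finite variance. Over all private unbiased algorithms with $\sup_{\theta_0}J(\theta_0)<\infty$,
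\[
\inf\int J\,d\Pi=\frac1{n^2}\sum_iV(\pi_i,\epsilon_i).
\]
\end{theorem}
\begin{proof}
For the upper bound, each agent applies a regular randomizer that is nearly optimal in~\eqref{eq:V}, and the network runs~\eqref{eq:lap}. For the lower bound, fix an algorithm and $\beta\in(0,1)$. Let $\Pi^\beta$ be the product of the laws $\pi_i^\beta=(1-\beta)\pi_i+\beta\,\pi_i*\lambda$. Proposition~\ref{prop:dec} gives randomizers $Q_i$ with
\[
\infty>n^2\int J\,d\Pi^\beta\ge\sum_i\int v_{Q_i}\,d\pi_i^\beta\ge(1-\beta)\sum_iV(\pi_i,\epsilon_i).
\]
The last step uses Lemma~\ref{lem:reg}, whose hypotheses hold because the middle sum is finite. As $\beta\to0$, we have $\Pi^\beta\to\Pi$ in total variation. Since $J$ is bounded, the result follows.
\end{proof}

\begin{remark}[Comparison with the Literature]
For independent noise sources, Corollary~\ref{cor:point} turns the impossibility result of \citet{NTC} into a sharp bound that holds at every initial state. Together with~\eqref{eq:chain}, it shows that no unbiased algorithm improves on~\eqref{eq:ntc} by more than $\delta^2/(6n)$ anywhere. Large relative gains are thus possible only when the $\epsilon_i$ are not small. Unlike the bounds of \citet{BNO,CSS}, the bounds above have exact constants, and unlike those of \citet{KOV}, they concern real-valued states.
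\end{remark}

\section{Adaptive Differentially Private Consensus Algorithm}

The algorithm in the proof of Theorem~\ref{th:pop} must know the population. We now remove this requirement, assuming throughout the section that $\epsilon_i=\epsilon$ for all $i$. Fix regular $\epsilon$-randomizers $Q_1,\dots,Q_M$ whose profiles $v_1,\dots,v_M$ are bounded by $D$. The algorithm has two stages.

\begin{enumerate}
\item \emph{Survey.} Each agent volunteers independently with probability $q=n^{-1/3}$. A volunteer $i$ reports
\[
z_{ij}=v_j(\theta_{0,i})+w_{ij},\qquad j=1,\dots,M,
\]
with independent $w_{ij}\sim\Lap(2MD/\epsilon)$. The reports are relayed through $\mathcal G$, which takes at most $n-1$ steps. Every agent computes $\hat v_j=(nq)^{-1}\sum_iz_{ij}$, where the sum is over the volunteers, and selects the least index $\hat\jmath$ that minimizes $\hat v_j$.
\item \emph{Averaging.} A volunteer forms $y_i$ by adding fresh $\Lap(2/\epsilon)$ noise to $\theta_{0,i}$. Every other agent draws $y_i\sim Q_{\hat\jmath}(\cdot\mid\theta_{0,i})$. The network then runs~\eqref{eq:lap} from $y$.
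\end{enumerate}

\begin{remark}[Comparison with the Literature, Continued]
The idea of selecting a mechanism from a pilot sample appears in \citet{St,WBXYD}. What we add is a guarantee for arbitrary unbounded initial states that matches, including the constant, a lower bound for fully interactive algorithms. Unlike the dynamics of \citet{NTC}, the survey needs memory and vector-valued messages.
\end{remark}

\subsection{Convergence Analysis}

\begin{proposition}[Convergence and Unbiasedness]\label{prop:conv}
The states converge to $\theta_\infty=\Ave(y)$ almost surely and in mean square, with exponential rate at most $\overline\lambda$. The algorithm is unbiased.
\end{proposition}
\begin{proof}
Given the survey, the $y_i$ are independent, with means $\theta_{0,i}$ and variances at most $\max\{D,8/\epsilon^2\}$. Hence $\E\Ave(y)=\Ave(\theta_0)$ and $\E\|y\|^2<\infty$. Convergence follows from~\eqref{eq:rate}.
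\end{proof}

\subsection{Accuracy and Differential Privacy}

The next result shows that, from every initial state, the algorithm performs almost as well as the best randomizer on its list.

\begin{proposition}[Privacy and Accuracy]\label{prop:oracle}
The algorithm is private, and for every $\theta_0\in\R^n$,
\begin{equation}\label{eq:oracle}
nJ(\theta_0)\le\min_{j\le M}\frac1n\sum_iv_j(\theta_{0,i})+\frac{C}{n^{1/3}},\qquad
C=\frac8{\epsilon^2}+2D\sqrt{M\Big(1+\frac{8M^2}{\epsilon^2}\Big)} .
\end{equation}
\end{proposition}
\begin{proof}
Condition on the set of volunteers, whose law does not depend on $\theta_0$. A volunteer uses its state in two releases, each $(\epsilon/2)$-private. Any other agent uses its state in one release, which is $\epsilon$-private for each value of $\hat\jmath$. The transcript is a function of the set of volunteers and these releases. Privacy follows by composition and post-processing.

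Let $\bar v_j=\frac1n\sum_iv_j(\theta_{0,i})$. Adding the conditional variances of the $y_i$ given the survey yields
\[
nJ(\theta_0)\le8q/\epsilon^2+\E\,\bar v_{\hat\jmath}.
\]
Each $\hat v_j$ has mean $\bar v_j$ and variance at most $D^2(1+8M^2/\epsilon^2)/(nq)$. Therefore
\[
\E\,\bar v_{\hat\jmath}-\min_j\bar v_j\le2\,\E\max_j|\hat v_j-\bar v_j|\le2\Big(\sum_j\var\hat v_j\Big)^{1/2}\le2D\sqrt{\frac{M(1+8M^2/\epsilon^2)}{nq}} .
\]
Substituting $q=n^{-1/3}$ gives~\eqref{eq:oracle}.
\end{proof}

\subsection{Optimal Noise Selection}

We now choose the list of randomizers so as to complete the solution of Problem~\ref{prob}. Limits are taken along any sequence of connected networks with $n\to\infty$.

\begin{theorem}[Simultaneous Optimality]\label{th:adapt}
There is a choice of lists, depending only on $\epsilon$ and $n$, for which the algorithm has the following properties.
\begin{enumerate}
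\item For every law $\pi$ with finite variance, $n\int J\,d\pi^{\otimes n}\to V(\pi,\epsilon)$.
\item For every deterministic sequence $\theta_0^{(n)}\in\R^n$ whose empirical distributions converge weakly to a law $\pi$, we have $\limsup_nnJ(\theta_0^{(n)})\le V(\pi,\epsilon)$.
\item In the worst case, $n\sup_{\theta_0}J(\theta_0)\to\Vup(\epsilon)$.
\end{enumerate}
No private unbiased algorithm with bounded cost goes below the limit in (i) or (iii) for any $n$, even if it knows $\pi$.
\end{theorem}
\begin{proof}
The space of continuous functions on $\R$, with locally uniform convergence, is separable and metrizable. So, for each integer $D$, the set of profiles of regular $\epsilon$-randomizers that are bounded by $D$ has a countable dense subset. Enumerate randomizers with these profiles, over all $D$, as $Q_2,Q_3,\dots$, and let $Q_1$ add staircase noise of variance $\Vup(\epsilon)$. By dominated convergence,
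\[
\inf_j\int v_j\,d\pi=V(\pi,\epsilon)\quad\text{for every law }\pi .
\]
For $n$ agents, use the first $M_n$ randomizers, where $M_n\to\infty$ so slowly that the last term of~\eqref{eq:oracle} tends to zero. Then, for each fixed $j$,
\[
nJ(\theta_0)\le\frac1n\sum_iv_j(\theta_{0,i})+o(1)\quad\text{uniformly in }\theta_0 .
\]
Integrating against $\pi^{\otimes n}$ and taking the infimum over $j$ gives the upper bound in (i). Since each $v_j$ is bounded and continuous, (ii) follows in the same way. Taking $j=1$ gives the upper bound in (iii). The matching lower bounds and the last assertion are Theorems~\ref{th:pop} and~\ref{th:worst}.
\end{proof}

A one-shot additive perturbation has the same cost at all initial states, so it satisfies $nJ\ge\Vup(\epsilon)$ everywhere. The gain from adaptation is therefore measured by $V(\pi,\epsilon)/\Vup(\epsilon)$, which we evaluate next. Part (iii) is a private analogue of the high-resolution quantization formula of \citet{PD}.

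\begin{proposition}[Gain over Additive Noise]\label{prop:values}
\leavevmode
\begin{enumerate}
\item For every $\pi$, we have $\Vlo(\epsilon)\le V(\pi,\epsilon)\le\Vup(\epsilon)$. The first inequality is an equality if $\pi$ is carried by a translate of $\Z$.
\item If the characteristic function $\hat\pi$ has no real zero, as for Gaussian $\pi$, then $V(\pi,\epsilon)<\Vup(\epsilon)$ for every $\epsilon>0$.
\item Let $\kappa(s)=\frac32s^2$ for $|s|\le1$, and $\kappa(s)=0$ otherwise. If $\pi$ has a continuous density $\phi$, then
\[
\lim_{\epsilon\to\infty}\frac{V(\pi,\epsilon)}{\Vup(\epsilon)}=\int\phi^{1/3}(\phi*\kappa)^{2/3}<1 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Staircase noise gives the upper bound. The rest was shown in the proof of Corollary~\ref{cor:point}.

(ii) Let $N$ have density $f_{\epsilon,\gamma}$ with $\gamma=\gamma^*$. Summing a geometric series, its characteristic function is
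\[
\chi(\omega)=\frac{(1-b)^2}{1-2b\cos\omega+b^2}\cdot\frac{\sin\gamma\omega+b\sin(1-\gamma)\omega}{d\,\omega}.
\]
It changes sign between $\gamma\omega=\pi/2$ and $\gamma\omega=3\pi/2$, so it has a zero $\omega>0$. From $d>\sqrt b$ we get $\gamma/(1-\gamma)>\sqrt b>b$. If $\chi'(\omega)$ vanished too, we would have the contradiction
\[
1=\sin^2\gamma\omega+\cos^2\gamma\omega=b^2\sin^2(1-\gamma)\omega+\frac{b^2(1-\gamma)^2}{\gamma^2}\cos^2(1-\gamma)\omega<1 .
\]
So $\chi'(\omega)\ne0$. Post-process $Y=t+N$ into $Y+c\sin(\omega Y+\varphi)$. Since $\chi(\omega)=0$, the added term has mean zero for every $t$, and we obtain a regular $\epsilon$-randomizer. By the symmetry of $N$, its profile is at most
\[
\Vup(\epsilon)-2c\chi'(\omega)\cos(\omega t+\varphi)+c^2 .
\]
Choose $\varphi$ so that the cosine has $\pi$-average $|\hat\pi(\omega)|$, and take $c=\chi'(\omega)|\hat\pi(\omega)|$. This gives $V(\pi,\epsilon)\le\Vup(\epsilon)-\chi'(\omega)^2|\hat\pi(\omega)|^2$.

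(iii) Write $\bar\phi=\phi*\kappa$ and $I=\int\phi^{1/3}\bar\phi^{2/3}$. H\"older's inequality gives $I\le1$, with equality only if $\phi=\phi*\kappa$. Taking Fourier transforms, equality would force $\hat\pi$ to vanish away from the origin, which is impossible. Since $\Vup(\epsilon)\sim(b/2)^{2/3}$, it remains to prove that $V(\pi,\epsilon)/(b/2)^{2/3}\to I$ as $b\to0$.

\emph{Lower bound.} Fix a compact $K\subset\{\phi>0\}$ and $\alpha\in(0,1)$. Both $\phi$ and $\bar\phi$ are continuous and positive on $K$. Let $w=\alpha(b\bar\phi/(2\phi))^{1/3}$ on $K$, let $w=0$ elsewhere, and put $\bar w=\sup w$. For $y\in\R$, define $T_y=\{t:|t-y|<w(t)\}$ and
\[
A_y=\int_{T_y}\big(w(t)^2-(t-y)^2\big)\phi(t)\,dt,\qquad
B_y=\int_{|t-y|\le1-\bar w}\big((t-y)^2-w(t)^2\big)_+\phi(t)\,dt .
\]
If $T_y$ contains a point $t_0$, then $t_0\in K$. Since $\bar w\to0$, uniform continuity gives, uniformly in such $y$,
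\[
A_y\le(1+o(1))\tfrac43\phi(t_0)w(t_0)^3=(1+o(1))\tfrac23\alpha^3b\,\bar\phi(t_0),\qquad B_y=(1+o(1))\tfrac23\bar\phi(t_0).
\]
Hence $A_y\le bB_y$ for all $y$ once $b$ is small.

Let $Q$ be any $\epsilon$-randomizer, with a jointly measurable density $f(y\mid t)$ relative to $Q(\cdot\mid0)$. Let $H_y$ be the essential supremum of $f(y\mid\cdot)$ on $T_y$, taken to be zero if $|T_y|=0$. By privacy and Fubini's theorem, for almost every $y$ we have $f(y\mid t)\ge bH_y$ for almost all $t$ with $|t-y|\le1-\bar w$. Consequently,
\[
\int\big((t-y)^2-w(t)^2\big)f(y\mid t)\phi(t)\,dt\ge H_y(bB_y-A_y)\ge0 .
\]
Integrating over $y$ gives
\[
\int v_Q\,d\pi\ge\int w^2\phi=\alpha^2(b/2)^{2/3}\int_K\phi^{1/3}\bar\phi^{2/3}.
\]
Take the lower limit as $b\to0$, and then let $\alpha\to1$ and let $K$ exhaust $\{\phi>0\}$.

\emph{Upper bound.} Fix $\zeta>0$ and a Lipschitz function $\varrho$ with values in a compact subset of $(0,\infty)$. Put $a=e^{2\zeta}b$ and $w=a^{1/3}\varrho$, and consider the staircase of variable width
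\[
\psi(t,y)=\frac{a^{\lceil(|t-y|-w(y))_+\rceil}}{2w(y)} .
\]
It changes by a factor of at most $1/a$ when $t$ moves by at most one. The following estimates are uniform in $t$ as $a\to0$. The top step $\{y:|t-y|\le w(y)\}$ differs from $[t-w(t),t+w(t)]$ by a set of length $O(a^{2/3})$, and $w(y)=w(t)+O(a^{2/3})$ on it. On the next step, $\psi=a^{2/3}/(2\varrho(y))$. The remaining steps contribute $O(a^{5/3})$ to each integral below. Therefore
\begin{gather*}
\int\psi\,dy=1+O(a^{1/3}),\qquad\int(y-t)\psi\,dy=O(a^{2/3}),\\
\int(y-t)^2\psi\,dy=\tfrac13a^{2/3}\big(\varrho^2+\kappa*\tfrac1\varrho\big)(t)+O(a).
\end{gather*}
Draw $Y$ with density proportional to $\psi(t,\cdot)$. For small $a$, the normalizing constants differ by a factor of at most $e^\zeta$, so $Y$ is $(\epsilon-\zeta)$-private. Its bias $m(t)$ satisfies $|m(t)|\le ca^{2/3}$ for a constant $c$. The independent release $W-m(t)$, with $W\sim\Lap(2ca^{2/3}/\zeta)$, is then $\zeta$-private and has variance $O(a^{4/3})$. Thus $Y+W-m(t)$ defines an $\epsilon$-randomizer. Its profile is bounded. It is also continuous by dominated convergence, because for small $a$ and fixed $t$ the number $|t-y|-w(y)$ is an integer for only countably many $y$. Averaging over $\pi$ and letting $\zeta\to0$ after $b\to0$, we get
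\[
\limsup_{b\to0}\frac{V(\pi,\epsilon)}{b^{2/3}}\le\frac13\int\Big(\phi\varrho^2+\frac{\bar\phi}\varrho\Big).
\]
By mollification, this bound holds for every measurable $\varrho$ with values in $[1/T,T]$, for any $T>1$. Take the pointwise minimizer over this interval. The integrand is then at most $\phi+\bar\phi$, and it decreases to $3\cdot2^{-2/3}\phi^{1/3}\bar\phi^{2/3}$ as $T\to\infty$. This gives the bound $2^{-2/3}I$ and completes the proof.
\end{proof}

For lattice populations, the variance is thus smaller than that of the best additive noise by the factor $(1+\cosh^{2/3}(\epsilon/2))/2$, which is of order $e^{\epsilon/3}$. For a Gaussian population with standard deviation $\sigma$, the limit in (iii) is $O(\sigma^2)$ as $\sigma\to0$, because $\bar\phi(t)\le\frac32(t^2+\sigma^2)$ after centering.

Finally, we ask whether the survey is needed. Call an algorithm \emph{one-shot} if its transcript carries the same information as a tuple $(W,Z_1,\dots,Z_n)$ of the following kind. The public randomness $W$ has a law that does not depend on $\theta_0$. Given $W$, the reports $Z_i$ are independent, and the law of $Z_i$ depends only on $(\theta_{0,i},W)$. The reports and the rule that combines them are otherwise arbitrary.

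\begin{proposition}[The Price of One-Shot Perturbation]\label{prop:oneshot}
Let $\nu$ be uniform on $[0,1]$. For every $n$, every private unbiased one-shot algorithm satisfies
\begin{equation}\label{eq:sep}
\big(nJ(0)\big)^2\cdot n\int J\,d\nu^{\otimes n}\ge\frac{e^{-2\epsilon}}{192}.
\end{equation}
Consequently, either for the point mass $\pi$ at $0$ or for $\pi=\nu$,
\[
n\int J\,d\pi^{\otimes n}\ge\frac{(1-e^{-\epsilon})^2}{12}\,e^{2\epsilon/9}\,V(\pi,\epsilon).
\]
\end{proposition}
\begin{proof}
Both costs in~\eqref{eq:sep} are positive by Corollary~\ref{cor:point}, so we may assume that they are finite. When $\theta_{0,i}\sim\nu$, let $S_i^2=\var(\theta_{0,i}\mid W,Z_i)$ and $s_i^2=\E S_i^2$. Under $\nu^{\otimes n}$, the initial states are independent given $\x$, with variances $S_i^2$. Since $\theta_\infty=g(\x)$,
\begin{equation}\label{eq:unif}
n^2\int J\,d\nu^{\otimes n}\ge\sum_is_i^2 .
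\end{equation}

Let $\Lambda_i$ be the density, relative to $P_0$, of the law of $\x$ when $\theta_{0,i}\sim\nu$ and the other states are zero. It is a function of $(W,Z_i)$, bounded by $e^\epsilon$. Under $P_0$ and given $W$, the $\Lambda_i$ are independent with mean one. So the $\Lambda_i-1$ are orthogonal in $L^2(P_0)$. Unbiasedness gives $\langle ng,\Lambda_i-1\rangle=1/2$, and Bessel's inequality yields
\begin{equation}\label{eq:dirac}
n^2J(0)\ge\sum_i\frac1{4\|\Lambda_i-1\|^2}\ge\sum_i\frac1{4\|\Lambda_i\|^2}.
\end{equation}

Every point of $[0,1]$ is adjacent to $0$. By privacy and Bayes' rule, the conditional density of $\theta_{0,i}$ given $(W,Z_i)$ is therefore at most $e^\epsilon/\Lambda_i$. A density bounded by $c$ has variance at least $1/(12c^2)$, so $\Lambda_i\le\sqrt{12}\,e^\epsilon S_i$. Hence
\[
\|\Lambda_i\|^2\le\sqrt{12}\,e^\epsilon\,\E_{P_0}[\Lambda_iS_i]=\sqrt{12}\,e^\epsilon\,\E S_i\le\sqrt{12}\,e^\epsilon s_i .
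\]
Inserting this into~\eqref{eq:dirac} and applying Jensen's inequality, we obtain
\[
nJ(0)\ge\frac b{4\sqrt{12}}\Big(\frac1n\sum_is_i^2\Big)^{-1/2}.
\]
Together with~\eqref{eq:unif}, this proves~\eqref{eq:sep}.

Let $\Gamma$ be the larger of the ratios $n\int J\,d\pi^{\otimes n}/V(\pi,\epsilon)$ for the two populations. By Proposition~\ref{prop:values}(i) and the bound $\Vup(\epsilon)\le2b^{2/3}/(1-b)^2$,
\[
\frac{b^2}{192}\le\Gamma^3\,\Vlo(\epsilon)^2\,\Vup(\epsilon)\le\frac{8\Gamma^3b^{8/3}}{(1-b)^6}.
\]
Since $8\cdot192<12^3$, the second claim follows.
\end{proof}

\section{Numerical Comparison}

Table~\ref{tab} evaluates the closed-form expressions above for a common privacy level and $\delta=1$. By Theorem~\ref{th:adapt} and Proposition~\ref{prop:values}, the limiting value of $nJ$ for the adaptive algorithm, averaged over any population with finite variance, lies between the last two columns. It equals the last column for lattice populations.

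\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$\epsilon$ & Laplace, $2/\epsilon^2$ & Worst-case optimum, $\Vup(\epsilon)$ & Optimum at a given state, $\Vlo(\epsilon)$\\
\hline
$1$ & $2$ & $1.918$ & $1.841$\\
$2$ & $0.5$ & $0.4227$ & $0.3620$\\
$5$ & $0.08$ & $0.02971$ & $0.01366$\\
$10$ & $0.02$ & $8.47\times10^{-4}$ & $9.08\times10^{-5}$\\
\hline
\end{tabular}
\caption{Variance of the consensus value, multiplied by $n$.}\label{tab}
\end{table}

\section{Conclusions}

We have found the exact limits of private average consensus against an eavesdropper who hears every message, for agents with independent noise sources. One-shot perturbation with staircase noise is optimal in the worst case, for every nondecreasing loss. For a given population the optimum can be much lower, and a two-stage algorithm reaches it asymptotically for all populations at once. For large $\epsilon$, no one-shot algorithm can do so. The list of randomizers in Theorem~\ref{th:adapt} comes from a density argument, so we have an explicit rate only relative to a fixed finite list. It remains open to construct an explicit universal list, to find the best rate of adaptation, and to decide whether interaction is necessary at every privacy level.

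\end{document}
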